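# STRONG CONVERGENCE OF NORMALIZED ORBITS OF ASYMPTOTICALLY NONEXPANSIVE MAPPINGS AND SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a self-mapping of a closed convex, possibly unbounded, subset of a Hilbert space, and let $T^n$ be $k_n$-Lipschitzian, where $k_n\ge1$ is nonincreasing. We determine the sequences $\{k_n\}$ for which Pazy's theorem on nonexpansive mappings survives. The formula $\lim\|T^nx\|/n=\inf_y\|Ty-y\|$ holds for all such $T$ if and only if $k_n\to1$. The sequence $\{T^nx/n\}$ converges strongly for all such $T$ if and only if $\sum\sqrt{k_n-1}/n<\infty$. The corresponding criteria are proved for semigroups. In contrast with the nonexpansive case, convexity is essential: if every $k_n>1$, convergence can fail on a nonconvex planar set, however fast $k_n\to1$.

AMS Mathematics Subject Classification: 47H09, 47H10, 47H20.

*Key words and phrases*: Strong convergence, Unbounded orbit, Minimal displacement, Abel mean, Asymptotically nonexpansive mapping, Asymptotically nonexpansive semigroup.

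## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space and $C$ a nonempty closed convex subset of $H$. Given a nonincreasing sequence $\{k_n\}\subset[1,\infty)$, we say that $T:C\to C$ *has constants* $\{k_n\}$ if
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge1.$$
When $k_n\to1$, these are the *asymptotically nonexpansive* mappings of Goebel and Kirk [4]. The *minimal displacement* of $T$ is $d(T)=\inf_{y\in C}\|Ty-y\|$.

By a *semigroup* on $C$ we mean a family $\Im=\{T(t):t\ge0\}$ of self-mappings with $T(0)=I$, $T(t+s)=T(t)T(s)$ and continuous orbits. Given a bounded nonincreasing function $L:(0,\infty)\to[1,\infty)$, we say that $\Im$ *has constants* $L$ if each $T(t)$ is $L(t)$-Lipschitzian. It is asymptotically nonexpansive when $L(t)\to1$ as $t\to\infty$. As in [9], monotonicity of the constants is a normalization, obtained by passing to suprema over tails.

Kim and Xu [6] and Liu, Wang and Su [9] approximated fixed points of these mappings and semigroups by hybrid projection methods, built on the powers $T^nx$ and the means $\frac1t\int_0^tT(s)x\,ds$. They assume that $C$ is bounded, which guarantees a fixed point. What do the powers and means do when this assumption is removed and the orbits escape to infinity?

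For nonexpansive $T$, Pazy [12] proved that
$$\frac{T^nx}{n}\to v,\qquad \|v\|=d(T),\tag{1.1}$$
where $v$ is the element of least norm in the closure of $(T-I)(C)$. Banach space versions are due to Reich [13] and to Kohlberg and Neyman [7], and metric versions to Karlsson [5] and to Gaubert and Vigeral [3]. Djafari Rouhani [2] obtained convergence from the inequalities between the points of a single orbit, without convexity of the domain. These results do not cover asymptotically nonexpansive mappings, for which the error $(k_n-1)\|x-y\|$ is unbounded along an unbounded orbit. As far as we know, the validity of (1.1) for this class has not been determined.

The purpose of this paper is to determine it. The two assertions in (1.1) turn out to have different thresholds.

(A) $\|T^nx\|/n\to d(T)$ for all mappings with constants $\{k_n\}$ if and only if $k_n\to1$ (Theorems 2.1 and 2.5).

(B) $T^nx/n$ converges for all mappings with constants $\{k_n\}$ if and only if
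$$\sum_{n=1}^\infty\frac{\sqrt{k_n-1}}{n}<\infty\tag{1.2}$$
(Theorems 2.3 and 2.4).

For semigroups (Theorem 3.2), condition (1.2) becomes
$$\int_1^\infty\frac{\sqrt{L(t)-1}}{t}\,dt<\infty.\tag{1.3}$$

The main result is the sufficiency of (1.2). Theorem 3.3 shows that it cannot be deduced from the inequalities along one orbit, even when $k_n-1$ decays exponentially. Our proof instead compares Abel means of the powers of $T$ at successive time scales. It borrows two classical devices, the implicit approximants of Browder [1] and the doubling of variables of Kružkov [8].

The symbol $\to$ denotes strong convergence. We shall often use the following identities. If points $x_i$ with probability weights $\lambda_i$ have mean $\bar x$ and finite variance $W=\sum\lambda_i\|x_i-\bar x\|^2$, then for all $z\in H$,
$$\sum_i\lambda_i\|x_i-z\|^2=\|\bar x-z\|^2+W,\qquad 2W=\sum_{i,l}\lambda_i\lambda_l\|x_i-x_l\|^2.\tag{1.4}$$

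## 2. Convergence of normalized orbits of asymptotically nonexpansive mappings

In this section we put $k_0=k_1+1$. We begin with the speed of the orbits. The averaging used here is familiar from nonlinear ergodic theory on bounded sets (see [14] and [9, Lemma 3.2]).

**Theorem 2.1.** *Let $T:C\to C$ have constants $k_n\to1$. Then for every $x\in C$,*
$$\|T^Nx-x\|\ge N\,d(T)\quad(N\ge0),\qquad \lim_{n\to\infty}\frac{\|T^nx\|}{n}=d(T).$$

*Proof.* Put $x_n=T^nx$. For fixed $m$, the numbers $a_n=\|x_{n+m}-x_n\|$ satisfy $a_{n+r}\le k_ra_n$. Hence $\limsup a_n\le\inf a_n$, and $\{a_n\}$ converges.

Fix $N\ge1$, and let $c_n\in C$ and $W_n$ be the mean and variance of $x_n,\dots,x_{n+N-1}$ with equal weights. By (1.4), $\{W_n\}$ converges. Averaging the inequalities $\|T^rc_n-x_{n+r+i}\|^2\le k_r^2\|c_n-x_{n+i}\|^2$ over $0\le i<N$ gives
$$\|T^rc_n-c_{n+r}\|^2\le k_r^2W_n-W_{n+r}.$$
Taking $r=n$ and $r=n+1$, we see that $y_n=T^nc_n$ satisfies $y_n-c_{2n}\to0$ and $Ty_n-c_{2n+1}\to0$. Therefore
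$$d(T)\le\limsup_n\|c_{2n+1}-c_{2n}\|=\lim_n\frac{\|x_{2n+N}-x_{2n}\|}{N}\le\frac{\|x_N-x\|}{N}.$$

On the other hand, for $y\in C$ we have $\|T^ny-y\|\le(k_0+\dots+k_{n-1})\|Ty-y\|$, and $\{T^nx-T^ny\}$ is bounded. So $\limsup\|T^nx\|/n\le\|Ty-y\|$. Taking the infimum over $y$ finishes the proof. □

The main theorem needs a lemma on Abel means. For $m>0$ let
$$\pi_m(n)=\frac{m^n}{(m+1)^{n+1}},\qquad n\ge0.$$
This probability distribution has mean $m$ and second moment $2m^2+m$. For $T:H\to H$ with constants $\{k_n\}$ and an integer $\tau\ge1$, define
$$M_\tau y=\sum_{n\ge0}\pi_\tau(n)T^ny,\qquad B_\tau y=\frac{M_\tau y-y}{\tau},\qquad \varepsilon(\tau)=\frac4\tau\sum_{n=0}^{\tau-1}(k_n^2-1).$$
The series converges because orbits grow at most linearly. If $m\ge\tau/3$, then $\pi_m(n)\le3/\tau$ for all $n$. Splitting the next sum at $n=\tau$ and using monotonicity of $\{k_n\}$, we get
$$\sum_{n\ge0}\pi_m(n)k_n^2\le1+\varepsilon(\tau),\qquad m\ge\tau/3.\tag{2.1}$$
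In particular, $M_\tau$ is $(1+\varepsilon(\tau))$-Lipschitzian.

**Lemma 2.2.** *Let $T:H\to H$ have constants $k_n\to1$. Suppose that $\varepsilon(\tau)\le1/3$ and $\sigma\in\{\tau,2\tau\}$. For $y,z\in H$ put $\Delta=M_\tau y-M_\sigma z$, $b=B_\tau y$ and $b'=B_\sigma z$. Then*
$$2\langle\Delta,b-b'\rangle\le\frac{3\varepsilon(\tau)}{\tau}\|\Delta\|^2+3\tau(\|b\|^2+\|b'\|^2),\tag{2.2}$$
$$\|b\|^2\ge(1-2\varepsilon(\tau))\,d(T)^2.\tag{2.3}$$

*Proof.* Let $W$ and $W'$ be the variances of $\{T^ny\}$ and $\{T^nz\}$ for the weights $\pi_\tau$ and $\pi_\sigma$, respectively. By (1.4),
$$\|\Delta\|^2+W+W'=\sum_{n,n'\ge0}\pi_\tau(n)\pi_\sigma(n')\|T^ny-T^{n'}z\|^2.$$
Put $m=\tau\sigma/(\tau+\sigma+1)\ge\tau/3$ and $\Lambda=1+\varepsilon(\tau)$. Write $(n,n')=(r+h,r+h')$ with $r=\min(n,n')$. Then
$$\pi_\tau(n)\pi_\sigma(n')=(m+1)\,\pi_m(r)\,\pi_\tau(h)\pi_\sigma(h'),\qquad m+1=\frac{(\tau+1)(\sigma+1)}{\tau+\sigma+1},$$
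and $\|T^ny-T^{n'}z\|\le k_r\|T^hy-T^{h'}z\|$. Sum over $r$ by (2.1), and then over the pairs with $h'=0$ or $h=0$, counting $(0,0)$ once. This gives
$$\|\Delta\|^2+W+W'\le\Lambda\,\frac{(\tau+1)(\|M_\tau y-z\|^2+W)+(\sigma+1)(\|y-M_\sigma z\|^2+W')-\|y-z\|^2}{\tau+\sigma+1}.\tag{2.4}$$

Since $\Lambda\le4/3$ and $\sigma+1\le3\tau$, the coefficients of $W$ and $W'$ on the right are at most $1$. We may therefore delete $W$ and $W'$ from both sides. Substituting
$$M_\tau y-z=\Delta+\sigma b',\qquad y-M_\sigma z=\Delta-\tau b,\qquad y-z=\Delta-\tau b+\sigma b'$$
and expanding, we obtain
$$\Lambda^{-1}\|\Delta\|^2\le\|\Delta\|^2+m\big(-2\langle\Delta,b-b'\rangle+\tau\|b\|^2+\sigma\|b'\|^2+2\langle b,b'\rangle\big).$$
This implies (2.2), because $1-\Lambda^{-1}\le\varepsilon(\tau)$, $m\ge\tau/3$ and $2\langle b,b'\rangle\le\|b\|^2+\|b'\|^2$.

Next take $z=y$ and $\sigma=\tau$, and put
$$E=\sum_n\pi_\tau(n)\|T^ny-y\|^2=\tau^2\|b\|^2+W.$$
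Inequality (2.4) reads $W\le\Lambda\frac{\tau+1}{2\tau+1}E$, where $\Lambda\frac{\tau+1}{2\tau+1}<1$. Theorem 2.1 gives $E\ge\tau(2\tau+1)d(T)^2$. Hence
$$\tau^2\|b\|^2\ge\tau\big(2\tau+1-\Lambda(\tau+1)\big)d(T)^2\ge\tau^2(1-2\varepsilon(\tau))\,d(T)^2.\qquad\square$$

**Theorem 2.3.** *Let $C$ be a nonempty closed convex subset of $H$, and let $T:C\to C$ have constants $\{k_n\}$ satisfying (1.2). Then there is $v\in H$ such that $T^nx/n\to v$ for every $x\in C$. Moreover, $v$ is an element of least norm in the closure of $(T-I)(C)$.*

*Proof.* Condition (1.2) and monotonicity imply $k_n\to1$. Let $P_C$ be the metric projection onto $C$. Since $(TP_C)^n=T^nP_C$ for $n\ge1$, the extension $TP_C:H\to H$ has the same constants as $T$. By Theorem 2.1 it also has the same minimal displacement $d$. Until the last paragraph of the proof we denote this extension by $T$. It suffices to treat $x=0$, since any two orbits stay at bounded distance.

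*Step 1. Choice of scales.* Put
$$\tau_j=2^j,\qquad \theta_j=\sqrt{\varepsilon(\tau_j)}>0,\qquad R_j=\tau_j/\theta_j.$$
Since $\varepsilon(\tau)$ is nonincreasing and $\tau\varepsilon(\tau)$ is nondecreasing, we have $2\le R_{j+1}/R_j\le3$. With $g_n=k_n^2-1$, grouping the terms of $\varepsilon(\tau_j)$ dyadically gives
$$\theta_j\le2^{1-j/2}\sqrt{g_0}+2\sum_{i=0}^{j-1}2^{(i-j)/2}\sqrt{g_{2^i}}.$$
By (1.2) and Cauchy condensation, $\sum_i\sqrt{g_{2^i}}<\infty$. Hence $\sum_j\theta_j<\infty$.

From now on all indices are so large that $\theta_j\le1/120$. For $\tau=\tau_j$, inequality (2.2) becomes
$$2\langle\Delta/R_j,\,b-b'\rangle\le3\theta_j\big(\|\Delta/R_j\|^2+\|b\|^2+\|b'\|^2\big).\tag{2.5}$$

*Step 2. An almost monotone quantity.* For $a,w\in H$ there is a unique $u=u_j(a,w)\in H$ such that, for some $y\in H$,
$$M_{\tau_j}y=a+R_ju,\qquad B_{\tau_j}y=w+u.\tag{2.6}$$
Indeed, with $p=a+R_ju$, system (2.6) is equivalent to
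$$y=(1-\theta_j)p+\theta_ja-\tau_jw,\qquad p=M_{\tau_j}y.$$
This is a fixed point equation for $p$ with Lipschitz constant at most $(1-\theta_j)(1+\theta_j^2)<1$.

We claim that
$$\|u_{j+1}(a,w)\|^2+\|w\|^2\le e^{120\theta_j}\big(\|u_j(a,w)\|^2+\|w\|^2\big).\tag{2.7}$$
Write $u=u_j(a,w)$, $u'=u_{j+1}(a,w)$ and $\lambda=R_{j+1}/R_j\in[2,3]$. We may assume $\|u'\|>\|u\|$. Apply (2.5), with $\sigma=2\tau_j$, to the solutions of (2.6) at levels $j$ and $j+1$. Here $\Delta/R_j=u-\lambda u'$, $b=w+u$ and $b'=w+u'$. The left side is
$$(\lambda+1)\|u-u'\|^2+(\lambda-1)(\|u'\|^2-\|u\|^2)\ge\|u'\|^2-\|u\|^2.$$
The right side is at most $3\theta_j(20\|u'\|^2+4\|w\|^2)$. Thus
$$(1-60\theta_j)(\|u'\|^2+\|w\|^2)\le\|u\|^2+\|w\|^2,$$
and (2.7) follows since $60\theta_j\le1/2$.

*Step 3. The sequence $v_j=u_j(0,0)$ converges strongly.* By (2.7) and $\sum\theta_j<\infty$, the norms $\|v_j\|$ converge to some finite $\ell$.

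Fix $i$ and take $a=R_iv_i$ and $w=v_i$. The point $y$ which defines $v_i$ satisfies $M_{\tau_i}y=a$ and $B_{\tau_i}y=w$. Hence $u_i(a,w)=0$. Writing $u_j=u_j(a,w)$, we deduce from (2.7) that for all $j\ge i$,
$$\|u_j\|\le\eta_i:=\|v_i\|\Big(\exp\Big(120\sum_{l\ge i}\theta_l\Big)-1\Big)^{1/2}.$$
Note that $\eta_i\to0$ as $i\to\infty$.

Put $z_j=v_j-u_j$. Apply (2.5), with $\sigma=\tau_j$, to the points defining $v_j$ and $u_j$. Now $\Delta/R_j=z_j-a/R_j$ and $b-b'=z_j-v_i$. All vectors on the right of (2.5) remain bounded as $j\to\infty$, and $a/R_j\to0$. Consequently
$$\limsup_{j\to\infty}\langle z_j,z_j-v_i\rangle\le0.$$
From the identity $\|z_j-v_i\|^2=2\langle z_j,z_j-v_i\rangle+\|v_i\|^2-\|z_j\|^2$ we obtain
$$\limsup_{j\to\infty}\|v_j-v_i\|\le\eta_i+\big(\|v_i\|^2-\max(\ell-\eta_i,0)^2\big)^{1/2}.$$
The right side tends to $0$ as $i\to\infty$. So $\{v_j\}$ is a Cauchy sequence. Let $v$ be its limit. By (2.3), $\|v\|\ge d$.

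*Step 4. Return to the orbit.* The vectors
$$b_j=B_{\tau_j}0=\tau_j^{-1}\sum_n\pi_{\tau_j}(n)T^n0$$
are bounded. Apply (2.5), with $\sigma=\tau_j$, to the point defining $v_j$ and to $0$. Then $\Delta/R_j=v_j-\theta_jb_j$ and $b-b'=v_j-b_j$, so
$$\limsup_{j\to\infty}\big(\|v\|^2-\langle b_j,v\rangle\big)\le0.\tag{2.8}$$

Put $c_n=n\|v\|^2-\langle T^n0,v\rangle$. Since $\|T^n0\|/n\to d\le\|v\|$, the negative part of $c_n$ is $o(n)$. The expression in (2.8) equals $\tau_j^{-1}\sum_n\pi_{\tau_j}(n)c_n$. It follows that $\tau_j^{-1}\sum_n\pi_{\tau_j}(n)|c_n|\to0$. As $\pi_\tau(n)\ge e^{-3}/(2\tau)$ for $n\le3\tau$, we get
$$\tau_j^{-2}\sum_{n\le3\tau_j}|c_n|\to0.\tag{2.9}$$

There is $K>0$ with $|c_{n+1}-c_n|\le K$ for all $n$. Let $0<\eta\le K$, and suppose that $|c_n|\ge\eta n$ for some $n\in[\tau_j,2\tau_j]$. Then $|c_l|\ge\eta\tau_j/2$ for $n\le l\le n+\eta\tau_j/(2K)$, so the expression in (2.9) is at least $\eta^2/(4K)$. This is possible for only finitely many $j$. Hence $c_n=o(n)$, that is, $\langle T^n0/n,v\rangle\to\|v\|^2$. Therefore
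$$\|T^n0/n-v\|^2\to d^2-\|v\|^2\le0.$$
Thus $T^n0/n\to v$ and $\|v\|=d$.

Finally, given $\eta>0$, choose $y\in C$ with $\|Ty-y\|\le d+\eta$. The vectors $D_n=T^{n+1}y-T^ny$ lie in $(T-I)(C)$ and satisfy $\limsup\|D_n\|\le d+\eta$. Their arithmetic means converge to $v$, so $\limsup\langle D_n,v\rangle\ge d^2$. Hence $\liminf\|D_n-v\|^2\le(d+\eta)^2-d^2$. Since $\eta$ is arbitrary, $v$ lies in the closure of $(T-I)(C)$, where its norm $d$ is least. □

We now show that the hypotheses of both theorems are necessary.

**Theorem 2.4.** *Let $\{k_n\}\subset[1,\infty)$ be nonincreasing, and suppose that (1.2) fails. Then there is $T:\mathbb R^2\to\mathbb R^2$ with constants $\{k_n\}$ such that, for every $x$, the set of cluster points of $\{T^nx/n\}$ is the unit circle.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $r\ge1$ put
$$\varphi(r)=\int_1^r\sqrt{k_{\lceil s\rceil}^2-1}\,\frac{ds}{s},\qquad \psi(r)=re^{i\varphi(r)},$$
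and define $Tx=\psi(|x|+1)$. Then $T^nx=\psi(|x|+n)$. For almost every $r\ge n$ we have $|\psi'(r)|=k_{\lceil r\rceil}\le k_n$, so $T^n$ is $k_n$-Lipschitzian. Moreover $T^n0/n=e^{i\varphi(n)}$, where $\varphi(n)\to\infty$ and $\varphi(n+1)-\varphi(n)\to0$. This proves the assertion for $x=0$, and hence for every $x$. □

The next construction combines a screw line of von Neumann and Schoenberg [11], an extension formula of McShane type, and a shift with one inserted coordinate, as in Baillon's fixed point free mapping (see [10]).

**Theorem 2.5.** *For every $k>1$ there is a self-mapping $G$ of a separable Hilbert space such that all iterates of $G$ are $k$-Lipschitzian, $G^nw/n\to0$ for every $w$, and $d(G)\ge1/2$.*

*Proof.* We may assume $k\le4/3$. Let $0<\delta\le1/2$, $\alpha=1-\delta$ and $\beta=1/\alpha\le2$. Regard $E=L^2(\mathbb R;\mathbb C)$ as a real Hilbert space. For a suitable $c>0$, the curve $\gamma(b)(\xi)=c(e^{ib\xi}-1)|\xi|^{-\alpha-1/2}$ satisfies
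$$\gamma(0)=0,\qquad\|\gamma(b)-\gamma(b')\|=|b-b'|^\alpha.$$
Let $h(x)$ be the distance from $x\in E$ to $\gamma(\mathbb R)$, which is attained. For $\rho\ge0$ put
$$\Gamma(b,\rho)=\int_{-1/2}^{1/2}\gamma(b+s\rho^\beta)\,ds.$$
Then $\|\Gamma(b,\rho)-\gamma(b)\|\le\rho$. For $\rho>0$, with $\gamma_\pm=\gamma(b\pm\rho^\beta/2)$, we have
$$\partial_b\Gamma=\rho^{-\beta}(\gamma_+-\gamma_-),\qquad\partial_\rho\Gamma=\frac\beta\rho\Big(\frac{\gamma_++\gamma_-}2-\Gamma\Big).$$
Consequently
$$\|\Gamma(b,\rho)-\Gamma(b',\rho)\|\le\min\{|b-b'|^\alpha,\ \rho^{1-\beta}|b-b'|\},\qquad\|\Gamma(b,\rho)-\Gamma(b,\rho')\|\le2|\rho-\rho'|,\tag{2.10}$$
where the second entry of the minimum is omitted if $\rho=0$.

We recover the parameter $b$ by the function $f=(f^++f^-)/2$, where
$$f^+(x)=\inf_b\{b+(1+\delta)\|x-\gamma(b)\|^\beta\},\qquad f^-(x)=\sup_b\{b-(1+\delta)\|x-\gamma(b)\|^\beta\}.$$
Let $\gamma(b_0)$ be nearest to $x$. If $D=\|x-\gamma(b)\|>6h(x)/\delta$, then $|b-b_0|\le(D+h(x))^\beta\le(1+\delta/2)D^\beta$. Hence
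$$b+(1+\delta)D^\beta\ge b_0+\tfrac\delta2D^\beta>b_0+(1+\delta)h(x)^\beta.$$
So the infimum, and likewise the supremum, may be restricted to $\|x-\gamma(b)\|\le6h(x)/\delta$. In particular both are finite, and the mean value theorem gives
$$|f(x)-f(x')|\le(1+\delta)\beta\Big(\tfrac6\delta\max\{h(x),h(x')\}+\|x-x'\|\Big)^{\beta-1}\|x-x'\|.\tag{2.11}$$
By the integral form of (1.4), $\|\Gamma(b,\rho)-\gamma(b+s)\|$ is an even function of $s$. Therefore $f(\Gamma(b,\rho))=b$.

Let $S$ be the right shift on $\ell^2$, $e_1$ the first basis vector, and $p(z)=\|z-Sz\|/2$. The seminorm $p$ satisfies $p(Sz)=p(z)\le\|z\|$. Put $\Psi(b,z)=(\Gamma(b,\delta p(z)),z)$, and define $G$ on $E\oplus\ell^2$ by
$$G(x,z)=\Psi(f(x)+1,\zeta),\qquad\zeta=Sz+\delta\nu e_1,\qquad\nu=\max\{h(x)-\delta p(z),0\}.$$
At the point $\Psi(b,z)$ we have $\nu=0$, so $G\Psi(b,z)=\Psi(b+1,Sz)$. Thus for $n\ge1$,
$$G^n(x,z)=\big(\Gamma(f(x)+n,\rho),\,S^{n-1}\zeta\big),\qquad\rho=\delta p(\zeta).$$
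The first coordinate of $\zeta-S\zeta$ is $\delta\nu$, so $\delta\nu\le2p(\zeta)$ and $p(z)\le p(\zeta)+\delta\nu\le3p(\zeta)$. It follows that
$$h(x)\le\nu+\delta p(z)\le3\rho/\delta^2.\tag{2.12}$$

Take $w=(x,z)$ and $w'=(x',z')$, labelled so that $\rho\ge\rho'$. Put $\kappa=(1+\delta)\beta(19\delta^{-3})^{\beta-1}\ge1$. By (2.11) and (2.12),
$$|f(x)-f(x')|\le\kappa\max\{\rho,\|x-x'\|\}^{\beta-1}\|x-x'\|.$$
Use the first entry of the minimum in (2.10) if $\|x-x'\|\ge\rho$, and the second otherwise. In both cases
$$\|\Gamma(f(x)+n,\rho)-\Gamma(f(x')+n,\rho)\|\le\kappa\|x-x'\|.$$
Also $\|\zeta-\zeta'\|^2\le\|z-z'\|^2+2\delta^2\|w-w'\|^2$ and $|\rho-\rho'|\le\delta\|\zeta-\zeta'\|$. With the second inequality of (2.10), these give
$$\|G^nw-G^nw'\|\le(1+2\delta)\sqrt{\kappa^2+2\delta^2}\,\|w-w'\|.$$
The constant tends to $1$ as $\delta\to0$. Fix $\delta$ so that it is at most $k$.

We have $\|G^n0\|=\|\gamma(n)\|=n^\alpha$, so $G^nw/n\to0$ for every $w$. Finally, writing $Gw=\Psi(b,\zeta)$, we get
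$$k\|Gw-w\|\ge\|\Psi(b+1,S\zeta)-\Psi(b,\zeta)\|\ge\max\{2p(\zeta),\,1-2\delta p(\zeta)\}\ge2/3.$$
Hence $d(G)\ge1/2$. □

**Remark.** For $k_n=1+(\log(n+1))^{-q}$ with $q>0$, the speed formula always holds, while convergence of $T^nx/n$ is guaranteed exactly when $q>2$. The customary hypothesis $\sum(k_n-1)<\infty$ implies (1.2) by the Cauchy–Schwarz inequality. Theorem 2.5 may be compared with the fixed point theorem for uniformly $k$-Lipschitzian mappings of bounded closed convex sets, which holds for $k<\pi/2$ [10]. If the orbits are only assumed to grow sublinearly, no bound $k>1$ ensures even approximate fixed points.

## 3. Convergence of normalized orbits of asymptotically nonexpansive semigroups

To transfer the examples of Section 2 to continuous time we use the standard suspension of a mapping.

**Lemma 3.1.** *Let $T:C\to C$ have constants $\{k_n\}$, and let $\widehat C$ be the closed convex set of $C$-valued functions in $L^2((0,1);H)$. There is a semigroup $\{\widehat T(t)\}$ on $\widehat C$ with constants $k_{\max\{\lfloor t\rfloor,1\}}$ such that $\widehat T(n)u=T^n\circ u$ for all integers $n\ge0$.*

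*Proof.* Extend $u\in\widehat C$ to $(0,\infty)$ by $u(s+1)=Tu(s)$, and let $\widehat T(t)u$ be the restriction of $u(\cdot+t)$ to $(0,1)$. The semigroup law is immediate. The extension is locally square integrable, so continuity of translations gives continuity of the orbits. If $t=n+r$ with $0\le r<1$, then $(\widehat T(t)u)(s)$ equals $T^nu(s+r)$ for $s<1-r$ and $T^{n+1}u(s+r-1)$ for $s>1-r$. The Lipschitz bound follows by integration. □

**Theorem 3.2.** *Let $L:(0,\infty)\to[1,\infty)$ be bounded and nonincreasing.*

(i) *If $L(t)\to1$, then every semigroup with constants $L$ on a closed convex set $C\subset H$ satisfies*
$$\lim_{t\to\infty}\frac{\|T(t)x\|}{t}=\frac{d(T(h))}{h},\qquad x\in C,\ h>0.$$
*If $\lim L(t)>1$, this formula fails for some such semigroup.*

(ii) *If (1.3) holds, then for every such semigroup there is $v\in H$ such that*
$$\frac{T(t)x}{t}\to v,\qquad\frac1{t^2}\int_0^tT(s)x\,ds\to\frac v2,\qquad x\in C.$$
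*If (1.3) fails, there is such a semigroup for which $T(t)x/t$ has no weak limit for any $x$.*

*Proof.* The mapping $T(h)$ has constants $\{L(nh)\}$, and
$$\|T(t)x-T(h)^{\lfloor t/h\rfloor}x\|\le(\sup L)\sup_{0\le s\le h}\|T(s)x-x\|.\tag{3.1}$$
So the formula in (i) follows from Theorem 2.1. If (1.3) holds, then $k_n=L(n)$ satisfies (1.2) by the integral test. Theorem 2.3 and (3.1) give $T(t)x=tv+o(t)$, and integration gives the limit of the means.

If $k=\lim L(t)>1$, apply Lemma 3.1 to the mapping $G$ of Theorem 2.5. The resulting semigroup has constants $k\le L(t)$. It satisfies $\widehat T(t)u/t\to0$ and $\|\widehat T(1)u-u\|\ge1/2$ for all $u$.

If (1.3) fails, then $k_n=L(n+1)$ fails (1.2), and $k_{\max\{\lfloor t\rfloor,1\}}\le L(t)$ for all $t>0$. Apply Lemma 3.1 to the mapping of Theorem 2.4. Then $\widehat T(n)0/n$ is the constant function $e^{i\varphi(n)}$, which has no weak limit. Every other orbit stays at bounded distance from that of $0$. □

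Our last theorem shows that no rate of decay of $L(t)-1$, short of vanishing, can replace convexity of the domain.

**Theorem 3.3.** *Let $L$ be bounded and nonincreasing, with $L(t)>1$ for all $t>0$. Then there is a semigroup with constants $L$ on a closed nonconvex set $D\subset\mathbb R^2$ such that $T(n)x/n$ diverges for every $x\in D$.*

*Proof.* For $j\ge0$ put
$$V_j=\rho_je^{i\omega_j},\qquad\rho_j=\frac{j+2}{2j+2},\qquad\omega_j=\tfrac12\sin\log(j+1).$$
The sequence $\{V_j\}$ diverges, $|V_j|\le1$, and $\operatorname{Re}V_j\ge1/4$. For $j\ge1$ we have $|\omega_j-\omega_{j-1}|\le1/(j+1)$, and so
$$\cos(\omega_j-\omega_{j-1})>1-(j+1)^{-2}=\rho_j/\rho_{j-1}.$$
Thus $V_{j-1}-V_j$ has positive inner product with $V_j$, and hence also with $V_{j-1}$. Choose $\kappa_j>0$ such that
$$\langle V_{j-1}-V_j,\xi\rangle\ge\kappa_j|\xi|\tag{3.2}$$
for all $\xi$ in the convex cone generated by $V_{j-1}$ and $V_j$.

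Let $t_0=0$ and $t_1=1$. For $j\ge2$ put $s_j=t_{j-1}(1+2/\kappa_j)$, and choose $t_j\ge\max\{s_j,(j+1)t_{j-1}\}$ so large that
$$\frac{8t_{j-1}}{t_j-t_{j-1}}\le L(s_j)-1.\tag{3.3}$$
The intervals $I_j=(t_j,t_{j+1})$ have increasing lengths. Let $u$ be the polygonal curve with $u(0)=0$ and $u'=V_j$ on $I_j$. Since $|u(b)-u(a)|\ge|b-a|/4$, the set $D=u([0,\infty))$ is closed, and $T(s)u(a)=u(a+s)$ defines a semigroup on it.

Fix $\ell>0$ and put $c(a)=|u(a+\ell)-u(a)|$. We must show that $c(a+s)\le L(s)c(a)$. We have $c\ge\ell/4$ and $|c'|\le2$ almost everywhere. If $a$ and $a+\ell$ lie in the same $I_i$, then $c'(a)=0$. If $a\in I_{i-1}$ and $a+\ell\in I_i$, then $c'(a)\le-\kappa_i$ by (3.2). When $\ell<t_2-t_1$, these two cases cover almost every $a$, so $c$ is nonincreasing.

Otherwise take $j\ge2$ with $t_j-t_{j-1}\le\ell<t_{j+1}-t_j$. The same two cases cover almost every $a>t_{j-1}$, and the second holds throughout $I_{j-1}$. So $c$ is nonincreasing on $[t_{j-1},\infty)$, and
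$$c(s_j)\le c(t_{j-1})-2t_{j-1}\le c(a),\qquad0\le a\le t_{j-1}.$$
Hence $c(a+s)\le c(a)$ unless $a<t_{j-1}$ and $s<s_j$. In that remaining case, (3.3) gives
$$c(a+s)\le c(a)+2t_{j-1}\le(1+8t_{j-1}/\ell)\,c(a)\le L(s_j)c(a)\le L(s)c(a).$$

Finally, $t_j/t_{j+1}\to0$ implies $u(t_{j+1})/t_{j+1}-V_j\to0$. Thus $u(t)/t$ has no limit. Since $u$ is Lipschitzian, neither has $T(n)u(a)/n$, for any $a\ge0$. □

**Remark.** Taking $L(t)=k_{\lceil t\rceil}$ and $T=T(1)$ gives the same counterexample for mappings, for every nonincreasing sequence with all $k_n>1$.

Condition (1.3) can also be read from the hybrid method of [9]. The tolerance in its additional set $D_n$ is a multiple of $\Phi(t_n)$, where $\Phi(t)=(\frac1t\int_0^tL)^2-1$. We have $L(t)-1\le\Phi(t)\le\frac1t\int_0^t(L^2-1)$. The dyadic estimate in Step 1 of the proof of Theorem 2.3 therefore shows that (1.3) is equivalent to $\sum_n\sqrt{\Phi(2^n)}<\infty$.
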